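# Capacity-Achieving Rates of Random LDPC Codes over Galois Fields with Bounded Column Weight under Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a growing alphabet lets low-density parity check (LDPC) codes of bounded column weight reach Shannon's limit under belief propagation. We study the standard uncoupled ensembles over $GF(q)$, $q=2^b$, with uniformly random nonzero entries, on binary-input memoryless symmetric channels of capacity strictly between 0 and 1. Rate means design rate, and success means convergence of density evolution. For any fixed bound $C\ge2$ on the column weights, with $q$ and the row weights free, we prove that capacity can be approached if and only if it is one of $1/2,2/3,3/4,\dots$. At these values column weight two suffices, and one explicit sequence of ensembles serves all channels of the given capacity. For column weight two, the limiting row-weight distribution is unique, and the least $\log q$ needed for a gap $\Delta$ lies between orders $\Delta^{-1}$ and $\Delta^{-8}\log(1/\Delta)$. Shortening the symbols extends the construction to every capacity. For regular codes of row weight $K\ge3$ on the binary symmetric channel, the noise entropy at threshold is $1/(K-1)+\Theta(1/\sqrt{\log q})$.

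&nbsp;

Digital links and storage devices protect their data from noise by adding redundancy, and Shannon [1] found how much is needed. Consider a binary-input memoryless symmetric (BMS) channel with a uniform input. Let $w$ be the posterior probability of the transmitted bit given the output. Reliable communication is possible at rates

$$R<1-h,\qquad h=\langle-\log_2w\rangle, \tag{1}$$

and at no rate above the capacity $1-h$. Here $\langle\cdot\rangle$ denotes expectation. On the binary symmetric channel (BSC) with flip rate $p$, $h$ is the binary entropy $H_2(p)$. We assume $0<h<1$ and call $\Delta=1-h-R$ the gap.

Gallager's LDPC codes [2], decoded by belief propagation (BP), can close this gap. For binary codes this was shown first on the erasure channel [3], then on all BMS channels by spatial coupling [4], and recently without coupling by Mergen (see [5]). The matrices must become denser as $\Delta\to0$ [6]. Kudekar and Urbanke [5] proved that an uncoupled binary ensemble serving all BMS channels of a given capacity needs a mean weight exponential in $1/\Delta$.

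Davey and MacKay [7] improved performance in another way, by enlarging the alphabet to $GF(q)$. Nakamura, Kabashima and Saad [8] examined the effect of $q$ with the replica method. For $q\le8$ they found that the BP threshold of regular codes generally falls with $q$ at column weight $C\ge3$, but rises at $C=2$. They suggested that this bears on the role of weight-two columns in irregular codes. Rathi and Urbanke [9] raised the possibility of reaching capacity through the alphabet, but their erasure-channel computations showed thresholds that peak and then decline.

Here we decide whether a large alphabet can take the place of large column weights. The answer depends on whether $1/h$ is an integer, for the following reason. A check carries $b=\log_2q$ bits, while an undecoded symbol lacks about $bh$ bits. At large $q$, a check of weight $k$ can start the decoder only if $(k-1)h\le1$. If the inequality is strict, however, a long chain of such checks supplies more bits than its symbols lack, and rate is lost. Only equality avoids both difficulties.

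The closest earlier results concern network coding, where the noise is uniform on a subspace, the nonzero entries are random invertible matrices, and all messages are affine subspaces. In that model Montanari and Urbanke [10] reached capacity with column weight two, under an integrality hypothesis. The distribution (8) and the form of the scalar recursion (10) below are theirs. In a similar model, Tazoe, Kasai and Sakaniwa [11] found the threshold $1/(K-1)$ for regular codes, letting the alphabet grow before the number of iterations. We treat ordinary $GF(q)$ codes on arbitrary BMS channels, where the messages have no subspace structure, and our estimates hold at finite $q$ for all iterations. We also prove that the integrality hypothesis is necessary and that, at column weight two, no other limiting distribution works.

We first specify the codes. A codeword has $n$ symbols of $GF(q)$, each sent as its $b$ coordinates in a fixed binary basis. The parity check matrix $A$ is drawn from the configuration model. A fraction $\lambda_d$ of the edges meets variables (columns) of weight $d$, where $2\le d\le C$. A fraction $\rho_k$ meets checks (rows) of weight $k\ge1$, and $\rho$ has finite support. The edge labels are independent and uniform on $GF(q)\setminus\{0\}$; in [8] their distribution is optimised instead. There are $(1-R)n$ checks, up to rounding, where

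$$R=1-\frac{\sum_k\rho_k/k}{\sum_d\lambda_d/d}$$

is the design rate. An ensemble with $C=2$ is called a *cycle ensemble*.

Next we specify the decoder. By channel symmetry we may suppose that a uniform vector $\boldsymbol x\in GF(q)^n$ is sent, and that the receiver has the syndrome $\boldsymbol J=A\boldsymbol x$ as well as the channel output $\boldsymbol v$. Shift every message so that the argument $0$ stands for the true symbol. As $n\to\infty$, the check messages $\widehat P$ and variable messages $P$ obey density evolution [12,13]:

$$\widehat P(a)=\sum_{\substack{a_1,\dots,a_{k-1}\\A_0a+A_1a_1+\dots+A_{k-1}a_{k-1}=0}}\ \prod_{i=1}^{k-1}P^i(a_i),\qquad P(a)\propto P_{ch}(a)\prod_{j=1}^{d-1}\widehat P^j(a). \tag{2}$$

The weights $k,d$ are drawn from $\rho,\lambda$, and all inputs and labels are independent. The iteration starts from $P=P_{ch}$, the posterior given the channel output alone.

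We say that *BP succeeds* if $\langle P(0)\rangle\to1$ under this iteration. The symbol error rate then vanishes when first $n$ and then the number of iterations tend to infinity, with $q$ fixed. Unrolling (2) gives a tree on which each message is the exact posterior of a uniform symbol, given the observations below it.

We control (2) through moments of the probability assigned to the truth. For $|s|\le1/2$,

$$\langle P_{ch}(0)^{-s}\rangle\le q^{sh+4s^2}. \tag{3}$$

Indeed, $\xi=-\ln w$ is nonnegative and $\langle e^\xi\rangle\le2$. Taylor's formula gives

$$e^{s\xi}\le1+s\xi+\tfrac12s^2\xi^2e^{\xi/2}\le1+s\xi+1.1\,s^2e^\xi .$$

Thus $\langle w^{-s}\rangle\le2^{sh+4s^2}$, and $P_{ch}(0)$ is a product of $b$ independent copies of $w$.

To prove success we follow the odds against the truth, $T=1/P(0)-1$ and $\widehat T=1/\widehat P(0)-1$. The use of fractional moments goes back to Gallager's random coding bound [14].

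**Lemma 1.** *Let $0<s\le1/2$ and $G=q^{sh+4s^2}$. Conditionally on all the weights in the tree,*

$$\langle\widehat T^s\rangle\le\prod_{i=1}^{k-1}\bigl(1+\langle T_i^s\rangle\bigr)-1,\qquad\langle\widehat T\rangle\le q-1, \tag{4}$$

$$\langle T^s\rangle\le G\prod_{j=1}^{d-1}\frac{\langle\widehat T_j^s\rangle}{(q-1)^s}. \tag{5}$$

*Each factor of the last product is at most one.*

*Proof.* Keeping only the all-zero term in $\widehat P(0)$ gives $\widehat T\le\prod_i(1+T_i)-1$. Expand the product and use the subadditivity of $t\mapsto t^s$ and independence. This proves the first inequality. The reciprocal of the posterior probability of the true symbol has mean at most $q$, which proves the second. Jensen's inequality then gives the last assertion.

For (5), write

$$T=\sum_{a\ne0}\frac{P_{ch}(a)}{P_{ch}(0)}\prod_j\frac{\widehat P^j(a)}{\widehat P^j(0)}.$$

The outgoing label $A_0$ of check $j$ does not affect $\widehat P^j(0)$. Averaging over this label turns the $j$-th ratio into $\widehat T_j/(q-1)$ for every $a\neq0$. The mean of $T$ over these labels is therefore $T_{ch}\prod_j\widehat T_j/(q-1)$. Apply Jensen's inequality and (3). ∎

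To prove failure we use two identities.

**Lemma 2.** *For any weights $k,d$,*

$$q\widehat P(0)=q\prod_{i=1}^{k-1}P^i(0)+\Xi,\qquad\Xi\ge0,\quad\langle\Xi\rangle\le2, \tag{6}$$

$$P(0)=\frac{P_{ch}(0)}{\mathcal N}\prod_{j=1}^{d-1}q\widehat P^j(0),\qquad\langle1/\mathcal N\rangle\le1. \tag{7}$$

*Proof.* A fixed nonzero vector $(a_i)$ satisfies $\sum_iA_ia_i=0$ with probability at most $1/(q-1)$. The nonzero vectors therefore contribute at most $q/(q-1)\le2$ to the mean of $q\widehat P(0)$.

In (7), $\mathcal N=q^{d-1}\sum_aP_{ch}(a)\prod_j\widehat P^j(a)$. The $d$ sets of observations being combined are independent given the symbol. Hence $\mathcal N$ is the density of their joint law with respect to the product of their marginals, and $\langle1/\mathcal N\rangle\le1$. ∎

We begin with the capacities $1-1/m$, where $m\ge2$ is an integer. For a row-weight distribution $\rho$, define

$$f(y)=\sum_k\rho_k\Pr[\mathrm{Bin}(k-1,y)\ge m],\quad\text{so that}\quad f'(y)=\sum_{k>m}\rho_k(k-1)\Pr[\mathrm{Bin}(k-2,y)=m-1].$$

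The distribution of [10] is

$$\rho_k^*=\frac{m-1}{(k-1)(k-2)}\quad(k>m),\qquad\rho_k^*=0\quad(k\le m). \tag{8}$$

Telescoping gives $\sum_k\rho_k^*=1$ and $\sum_k\rho_k^*/k=1/(2m)$. For this distribution and $0<y\le1$,

$$f'(y)=y^{m-1}\sum_{k>m}\binom{k-3}{m-2}(1-y)^{k-m-1}=1. \tag{9}$$

**Theorem 1.** *Let $m\ge2$ be an integer and $0<\varepsilon\le1/4$. Put*

$$K=\lceil m/\varepsilon\rceil,\qquad\eta=\frac{\varepsilon^2}{6K^2},\qquad h_*=\frac1{m-\eta}>\frac1m.$$

*Consider the cycle ensemble with $\rho_k=(1-\varepsilon)\rho_k^*$ for $m<k\le K$ and the remaining mass at $k=m$. Its design rate is at least $1-(1+3\varepsilon)/m$. BP succeeds on every BMS channel with $h<h_*$, provided that*

$$b\ge\frac{16\log_2(2eK)}{(h_*-h)^2}.$$

In particular, for fixed $m$, a single ensemble with $b=O(\varepsilon^{-8}\log(1/\varepsilon))$ succeeds on all BMS channels of capacity at least $1-1/m$.

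*Proof.* We have $\rho_m\le\varepsilon+(m-1)/(K-1)\le2\varepsilon$. Hence $1-R\le(1-\varepsilon)/m+4\varepsilon/m$, as claimed. Weight $m$ contributes nothing to $f$, so (9) gives $f'(y)\le1-\varepsilon$ and $f(y)\le(1-\varepsilon)y$.

We first compare (2) with a scalar recursion on the same tree. Assign $U=1$ to the initial messages, and thereafter set

$$U=\min\Bigl\{1,\Bigl(1-m+\eta+\sum_{i=1}^{k-1}U_i\Bigr)_+\Bigr\}. \tag{10}$$

Take $s=(h_*-h)/8$. The hypothesis on $b$ then says that $2eKG\le q^{sh_*}$. Let $g$ be the mean of $T^s$ given the weights in the tree. We claim that

$$g\le q^{sh_*U}/K. \tag{11}$$

We always have $g\le G$, which settles the case $U=1$. Otherwise, induction gives $\prod_i(1+g_i)\le e\,q^{sh_*\sum_iU_i}$. Since $(q-1)^{-s}\le2q^{-s}$ and $h_*(m-\eta)=1$, Lemma 1 gives

$$g\le2eG\,q^{-s+sh_*\sum_iU_i}\le q^{sh_*(1-m+\eta+\sum_iU_i)}/K\le q^{sh_*U}/K.$$

Next we show that $\langle U\rangle\to0$. We attach to each message a mark $B\in\{0,1\}$ and a remainder $0\le Z\le(1-B)/K$ such that $U\le B+Z$. Initially $(B,Z)=(1,0)$. Let $\nu$ be the number of marked inputs to a check.

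- If $\nu\le m-2$, the bracket in (10) is at most $\eta-1/K<0$. Set $(B,Z)=(0,0)$.
- If $\nu=m-1$, then $U\le Z^*:=\eta+\sum_iZ_i$. Set $(B,Z)=(0,Z^*)$ if $Z^*\le1/K$, and $(B,Z)=(1,0)$ otherwise.
- If $\nu\ge m$, set $(B,Z)=(1,0)$.

Write $y=\langle B\rangle$ and $z=\langle Z\rangle$ for the inputs. Only unmarked inputs have a nonzero remainder, and $\Pr[\nu=m-1]\le\Pr[\nu\ge1]\le Ky$. Therefore

$$z^*:=\langle Z^*\mathbf 1_{\nu=m-1}\rangle\le\eta Ky+f'(y)z\le\eta Ky+(1-\varepsilon)z.$$

The new value of $z$ is at most $z^*$. By Markov's inequality, the new value of $y$ is at most $f(y)+Kz^*$. So the new value of $y+2Kz/\varepsilon$ is at most

$$(1-\varepsilon)y+\frac{2K}{\varepsilon}\Bigl(1+\frac\varepsilon2\Bigr)\bigl(\eta Ky+(1-\varepsilon)z\bigr)\le\Bigl(1-\frac\varepsilon2\Bigr)\Bigl(y+\frac{2Kz}{\varepsilon}\Bigr),$$

where we used $3K^2\eta/\varepsilon=\varepsilon/2$. Thus $\langle U\rangle\to0$.

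Finally, let $\bar g_\ell$ be the unconditional mean of $T^s$ after $\ell$ iterations. By (11) and bounded convergence, $\limsup\bar g_\ell\le1/K$. Once $\bar g_\ell\le1/(K-1)$, Lemma 1 and convexity give

$$\bar g_{\ell+1}\le\frac{G}{(q-1)^s}\bigl[(1+\bar g_\ell)^{K-1}-1\bigr]\le\frac{(e-1)(K-1)}{eK}\,\bar g_\ell .$$

Here $G/(q-1)^s\le1/(eK)$ because $h_*<1$. Hence $\bar g_\ell\to0$. Since $1-P(0)\le\min\{1,T\}\le T^s$, BP succeeds. ∎

Other capacities can be reached by leaving the standard ensemble. To *shorten* the symbols, we keep only the codewords in which $b-b'$ fixed bits of every symbol are zero, and we do not transmit those bits.

**Corollary.** *Fix $0<h_0<1$. For every small $\Delta>0$ there is a shortened cycle ensemble of rate at least $1-h_0-\Delta$ for which BP succeeds on all BMS channels with $h\le h_0$. Its row weights are $O(1/\Delta)$ and $b=O(\Delta^{-2}\log(1/\Delta))$, with constants depending on $h_0$.*

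*Proof.* Use the ensemble of Theorem 1 with $m=\lceil1/h_0\rceil$, and take $b'=\lfloor(1-\varepsilon)b/(mh_0)\rfloor$. The fixed bits behave as if sent without noise. Thus (3) holds for $0<s\le1/2$ with $(1-\varepsilon)/m$ in place of $h$. This is the only estimate of the channel used in Lemma 1 and Theorem 1, so $b=\lceil16m^2\varepsilon^{-2}\log_2(2eK)\rceil$ suffices. The rate is at least $1-(1+3\varepsilon)b/(mb')=1-h_0-O(\varepsilon)$. ∎

We now return to the unshortened ensembles and consider $1/h$ that is not an integer. For a given matrix, define the *waste* of a set $S$ of checks to be

$$|S|-H(\boldsymbol J_S\mid\boldsymbol v)/b,$$

with entropy in bits. The waste is nonnegative. If $S$ involves at most $t$ variables, its waste is at least $|S|-ht$. The next lemma is a form of Gallager's syndrome entropy argument [2,6].

**Lemma 3.** *Suppose that BP succeeds. If one can choose disjoint sets of checks whose total waste has mean at least $\gamma n-o(n)$, then $\Delta\ge\gamma$. In particular,*

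$$\Delta\ge\frac h{3b}(1-h)^{2Cb/h}. \tag{12}$$

*Proof.* By Fano's inequality, success implies that $H(\boldsymbol x\mid\boldsymbol v,\boldsymbol J)$, averaged over matrices, is $o(n)$. Moreover,

$$nbh=H(\boldsymbol x\mid\boldsymbol v)=H(\boldsymbol J\mid\boldsymbol v)+H(\boldsymbol x\mid\boldsymbol v,\boldsymbol J).$$

By subadditivity, $H(\boldsymbol J\mid\boldsymbol v)/b$ is at most the number of checks minus the total waste. This proves the first assertion, and also that $1-R\ge h$.

The mean row weight is therefore at most $C/h$. At least half of the checks, hence at least $hn/2-o(n)$ of them, have weight at most $2C/h$. The first syndrome bit of such a check is a sum of at most $2Cb/h$ transmitted bits.

Let $\beta$ be the posterior mean of $(-1)^x$ for a bit $x$. These means multiply when independent bits are added, and

$$\frac{\beta^2}{2\ln2}\le1-H_2\Bigl(\frac{1-\beta}2\Bigr)\le\beta^2.$$

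The upper bound gives $\langle\beta^2\rangle\ge1-h$ for a transmitted bit. The lower bound then shows that each of these checks has waste at least $(1-h)^{2Cb/h}/(2b\ln2)$. This gives (12). ∎

A small gap thus requires a large alphabet. On a large alphabet, the decoder needs rows of small weight to get started.

**Lemma 4.** *Let $r\ge2$ be an integer with $\omega:=rh-1>0$. BP fails if*

$$b\omega^2\ge8C(C+4)r^2\qquad\text{and}\qquad\sum_{k\le r}\rho_k\le2^{-4Cr/\omega}.$$

*Proof.* Put $s=4Cr/(b\omega)$ and $\mu=3^Cq^{-sh+(C+4)s^2}$. The hypotheses give $s\le\omega/(2r(C+4))<1/2$ and $\sum_{k\le r}\rho_k\le q^{-s}$. Consequently

$$q^s\mu^r\le3^{Cr}q^{-s\omega/2}=(3/4)^{Cr}<1/2,$$

and in particular $\mu<1$. It suffices to show that $\langle P(0)^s\rangle\le\mu$ at every iteration. This holds initially by (3).

Suppose it holds for the inputs to a check. We use $\widehat P(0)\le1$ when $k\le r$, and (6) when $k>r$. This gives

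$$\langle(q\widehat P(0))^s\rangle\le1+q^s\mu^r+2^s<3.$$

By (7), $qP(0)=\Pi/\mathcal N$, where $\Pi=qP_{ch}(0)\prod_jq\widehat P^j(0)\le q^C$. Hölder's inequality gives

$$\langle(qP(0))^s\rangle\le\langle\Pi^{s/(1-s)}\rangle^{1-s}\langle1/\mathcal N\rangle^s\le q^{Cs^2}\langle\Pi^s\rangle^{1-s}.$$

By independence and (3), $\langle\Pi^s\rangle\le3^Cq^{s(1-h)+4s^2}$. This bound exceeds one, so the exponent $1-s$ may be dropped from it. We obtain $\langle P(0)^s\rangle\le\mu$. ∎

**Theorem 2.** *Let $C\ge2$ and $0<h<1$, and suppose that $1/h$ is not an integer. There is $c(h,C)>0$ with the following property. If an ensemble has column weights at most $C$, and BP succeeds for it on a BMS channel of capacity $1-h$, then $\Delta\ge c(h,C)$. The constant does not depend on $q$ or $\rho$.*

*Proof.* Take $r=\lceil1/h\rceil$, so that $(r-1)h<1<rh$, and let $\omega=rh-1$. The finitely many $b$ with $b\omega^2<8C(C+4)r^2$ are covered by (12).

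For larger $b$, call a check *light* if its weight is at most $r$. By Lemma 4, a fraction greater than $\delta=2^{-4Cr/\omega}$ of the edges meets light checks. Set

$$L=\Bigl\lceil\frac2{1-(r-1)h}\Bigr\rceil.$$

A chain of $L$ distinct light checks, each sharing a variable with the next, involves at most $(r-1)L+1$ variables. Its waste is at least $2-h$. A single check of weight one has waste at least $1-h$.

From each edge, start a non-backtracking random walk towards the check on that edge. Stop at the $L$-th check, or earlier at a check of weight one. Every variable has weight at least two, so the walk cannot stop elsewhere. With probability at least $\delta^L-o(1)$, the checks visited are distinct and all light. Such a walk supplies a set of waste at least $1-h$, namely the chain or its last check. There are at least $2n$ edges to start from.

Tracing the walks backwards through light checks shows that a given check lies on at most $(rC)^L$ of these successful walks. Each set therefore meets at most $L(rC)^L$ sets, counting itself. Selecting disjoint sets greedily and applying Lemma 3 gives

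$$\Delta\ge\frac{2(1-h)\delta^L}{L(rC)^L}.\qquad∎$$

Theorems 1 and 2 together give the classification. For every $C\ge2$, these ensembles approach the capacity of a BMS channel under BP exactly when that capacity is $1-1/m$ for an integer $m\ge2$. We next show how little freedom a cycle ensemble has at these capacities.

**Theorem 3.** *Fix a BMS channel with $h=1/m$, where $m\ge2$ is an integer, and consider cycle ensembles for which BP succeeds.*

*(a) There is $c>0$, depending only on the channel, such that $\Delta\ge c/b$.*

*(b) Along any sequence with $\Delta\to0$, we have $\rho_k\to\rho_k^*$ for every $k$.*

*Proof.* Put $V=-m\log_qP(0)\ge0$, and define $V_{ch}$ likewise. We combine (6) and (7), using $t+\Xi\le(1+\Xi)\max\{1,t\}$. For one iteration this gives

$$V\ge1-\Bigl(m-\sum_{i=1}^{k-1}V_i\Bigr)_+-E,\qquad E=|V_{ch}-1|+m\log_q\bigl[(1+\Xi)(1+1/\mathcal N)\bigr]. \tag{13}$$

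The variable $V_{ch}$ has mean one and variance $O(1/b)$. By Jensen's inequality, the last term of $E$ has mean at most $(m\log_26)/b$. Hence $\langle E\rangle\le e_b:=c_1b^{-1/2}$, uniformly in $\rho$ and in the iteration. All constants in this proof depend only on the channel.

(a) By (12) we may assume that $b$ is large. Put $\delta=\sum_{k\le m}\rho_k$ and $\kappa=1-m\rho_{m+1}$.

Suppose first that $\delta\ge b^{-1/2}$. A fraction $\delta^2-o(1)$ of the variables joins two distinct checks of weight at most $m$. Such a pair involves at most $2m-1$ variables, so its waste is at least $1/m$. It meets fewer than $2m$ such pairs. Lemma 3 gives $\Delta\ge1/(2m^2b)$.

Now let $\delta<b^{-1/2}$. We show that success forces $\kappa$ to be small. Put $u=(1-V)_+\in[0,1]$. By (13),

$$u\le E+\Bigl(m-k+1+\sum_{i=1}^{k-1}u_i\Bigr)_+.$$

For $k\ge m+2$, the positive part is at most $\bigl(\sum_{i\le m+1}u_i-1\bigr)_+$. By Bonferroni's inequality, this is at most $\sum_{i<j\le m+1}u_iu_j$. Thus, if the inputs have mean $\bar u$, the output has mean at most

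$$\delta+e_b+(1-\kappa)\bar u+m^2\bar u^2.$$

Initially $\bar u\le e_b$. If $\kappa\ge2m\sqrt{\delta+e_b}$, induction gives $\bar u\le\kappa/(2m^2)\le1/8$ at every iteration. Success requires $\bar u\to1$, so $\kappa\le c_2b^{-1/4}$.

The checks of weight $m+1$ therefore form large trees, and we show that these trees have positive waste. Let $\Sigma$ be a linear combination of $m$ symbols. Let $I$ be minus the binary logarithm of the posterior probability of those symbols given $\boldsymbol v$. Then $I$ has mean $b$ and is a sum of $mb$ independent copies of $-\log_2w$. This last variable is not constant, since $0<h<1$. Revealing whether $I\le b$ and applying Gibbs' inequality on that event gives

$$H(\Sigma\mid\boldsymbol v)\le1+\langle\min\{I,b\}\rangle\le b-c_3\sqrt b .$$

The second step follows from the central limit theorem.

Consider a rooted tree of $j\ge2$ checks of weight $m+1$, of which $l$ are childless. The other $j-l$ checks involve at most $m(j-l)+1$ variables. Given those variables, each childless check is determined by one combination $\Sigma$. The syndromes of the tree thus have entropy at most $b(j-l)+b/m+l(b-c_3\sqrt b)$. Its waste is at least $c_3l/\sqrt b-1/m$. This is at least one when $l\ge j_0/5$, where $j_0=\lceil10\sqrt b/c_3\rceil$.

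Retain checks of weight $m+1$ independently, so that an edge meets a retained check with probability $\theta=(1-c_2b^{-1/4})/m\le\rho_{m+1}$. Take a variable that joins a retained check to one that is not retained. A fraction $2\theta(1-\theta)-o(1)$ of the variables is of this kind. As $n\to\infty$, the component of the retained check becomes a branching process with offspring law $\mathrm{Bin}(m,\theta)$. By the total progeny formula [15], it has size $j$ with probability

$$j^{-1}\Pr[\mathrm{Bin}(mj,\theta)=j-1].$$

For $j_0\le j\le2j_0$, the value $j-1$ lies within $O(\sqrt j)$ of the binomial mean. By the local limit theorem, the size falls in this range with probability $\Omega(j_0^{-1/2})$.

Each explored check is childless with probability $(1-\theta)^m\ge1/4$. Hence the event that the size is at least $j_0$ and $l<j_0/5$ has probability $e^{-\Omega(j_0)}$. A component of size at most $2j_0$ is reached from $O(j_0)$ variables. On average there are therefore $\Omega(nj_0^{-3/2})$ disjoint components of waste at least one. Lemma 3 gives $\Delta=\Omega(b^{-3/4})$, which completes (a).

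(b) By (a), $b\to\infty$ and so $e_b\to0$. We first show that BP fails whenever some $y\in(0,1)$ satisfies

$$f'(y)<1\qquad\text{and}\qquad f(y)-y\ge(m+1)z,\quad\text{where }z=\frac{e_b}{1-f'(y)}. \tag{14}$$

At every iteration we construct a mark $B\in\{0,1\}$ and a remainder $Z$ with

$$V\ge B-Z,\qquad\langle B\rangle=y,\qquad0\le Z\le\frac B{m+1},\qquad\langle Z\rangle\le z.$$

Suppose the inputs have these properties, and let $\nu$ of them be marked. If $\nu\ge m+1$, then $\sum_iV_i\ge m$. So whenever $\nu\ge m$, (13) gives $V\ge1-Z^*$, where

$$Z^*=E+\mathbf 1_{\nu=m}\sum_iZ_i,\qquad\langle Z^*\rangle\le e_b+f'(y)z=z.$$

The event $\{\nu\ge m,\ Z^*\le1/(m+1)\}$ has probability at least $f(y)-(m+1)z\ge y$. Thin it independently to probability exactly $y$, let $B$ be the indicator of the result, and set $Z=BZ^*$. The initial messages are treated in the same way, with $Z^*=|V_{ch}-1|$ and no condition on $\nu$. It follows that $\Pr[V\ge1/2]\ge y$ at every iteration, so BP fails.

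Now pass to a subsequence on which each $\rho_k$ converges to some $\tilde\rho_k$, and put $\tilde\rho_\infty=1-\sum_k\tilde\rho_k$. As $k\to\infty$, $\Pr[\mathrm{Bin}(k-1,y)\ge m]$ tends to one and its derivative tends to zero, locally uniformly on $(0,1]$. On that interval, therefore, $f\to\tilde f$ and $f'\to\tilde f'$, where

$$\tilde f(y)=\tilde\rho_\infty+\sum_k\tilde\rho_k\Pr[\mathrm{Bin}(k-1,y)\ge m].$$

Suppose that $\tilde f(y_0)>y_0$ for some $y_0\in(0,1)$. Since $\tilde f(1)\le1$, there is a first point after $y_0$ at which $\tilde f(y)=y$. The mean value theorem gives a point in between with $\tilde f(y)>y$ and $\tilde f'(y)<1$. Then (14) holds far enough along the subsequence, a contradiction. Hence $\tilde f(y)\le y$ throughout.

On the other hand, $\sum_k\tilde\rho_k/k=\lim(1-R)/2=1/(2m)$, and so

$$\int_0^1\tilde f(y)\,dy=\tilde\rho_\infty+\sum_k\tilde\rho_k\Bigl(1-\frac mk\Bigr)_+\ge\frac12 .$$

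This forces $\tilde f(y)=y$ on $(0,1]$. Taking $y=1$ shows that $\tilde\rho_k=0$ for $k\le m$. Expanding $\tilde f'(y)/y^{m-1}$ in powers of $1-y$ and comparing with (9) gives $\tilde\rho_k=\rho_k^*$ for $k>m$. Every subsequential limit is thus $\rho^*$. ∎

Lastly, we apply the same estimates to regular codes, the case studied in [8]. Let all columns have weight $C$ and all rows weight $K$. Let $p_{BP}(q)$ be the supremum of the flip rates $p<1/2$ at which BP succeeds on the BSC.

**Theorem 4.** *Fix $C\ge2$ and $K\ge3$. There is $c_K>0$ such that, for all sufficiently large $b$,*

$$\frac{c_K}{\sqrt b}\le H_2\bigl(p_{BP}(2^b)\bigr)-\frac1{K-1}\le\sqrt{\frac{8C(C+4)}b}.$$

*Proof.* The upper bound is Lemma 4 with $r=K-1$.

For the lower bound, fix $0<\alpha\le1/2$. Choose $p$ so that $(K-1)h=1+\alpha/\sqrt b$, and take $s=\alpha/\sqrt b$. In the first iteration $\widehat T\le2^I$, where $I=-\sum_{i<K}\log_2P_{ch}^i(0)$ has mean $b+\alpha\sqrt b$. The flip rate converges to a point of $(0,1/2)$. By the central limit theorem, $\pi:=\Pr[I\le b-\sqrt b]\ge\pi_0$ for large $b$, where $\pi_0>0$ depends only on $K$.

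On this event $\widehat T^s\le2^{-\alpha}q^s$. On its complement we use Hölder's inequality and $\langle\widehat T\rangle\le q$. Thus

$$q^{-s}\langle\widehat T^s\rangle\le2^{-\alpha}\pi+(1-\pi)^{1-s}\le1-\pi_0\alpha/2+s.$$

By (5), after one iteration $\langle T^s\rangle\le g_1:=2^{-\pi_0\alpha/2}G$ for large $b$. Later iterations are bounded by the increasing convex map

$$F(g)=G(q-1)^{-s}\bigl[(1+g)^{K-1}-1\bigr].$$

Since $g_1\to\infty$ and $G^{K-1}q^{-s}=2^{(4K-3)\alpha^2}$,

$$F(g_1)/g_1\longrightarrow2^{(4K-3)\alpha^2-(K-2)\pi_0\alpha/2}\qquad(b\to\infty).$$

The limit is below one for small $\alpha$. As $F(0)=0$, convexity shows that the iterates of $F$ from $g_1$ tend to zero for large $b$. So BP succeeds, and we may take $c_K=\alpha/(K-1)$. ∎

The threshold approaches its limit from above, so it cannot increase monotonically with $q$. With uniform labels, the rise that [8] reports for $C=2$ at small $q$ therefore cannot persist. Weight-two columns nevertheless keep an advantage. Of two regular ensembles with the same rate, the one with the smaller column weight has the higher threshold for all large $q$ (Table I).

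**Table I.** BP thresholds of regular codes of rate $1/2$ on the BSC. The values for $q=8$ are the numerical results of [8], which use optimised labels. The limits follow from Theorem 4 and use uniform labels.

| $C$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $q=8$ | 0.072 | 0.088 | 0.073 | 0.062 | 0.050 |
| $q\to\infty$ | 0.061 | 0.031 | 0.020 | 0.015 | 0.012 |

In summary, uncoupled random LDPC ensembles over $GF(2^b)$ with uniform labels and bounded column weight approach the capacity of a BMS channel under BP exactly when that capacity is $1/2,2/3,3/4,\dots$. Column weight two then suffices for all channels of that capacity at once, and with shortened symbols it suffices at every capacity. The exponential mean weights that binary ensembles need for such universality [5] are avoided. This gives no saving in decoding cost, because each message has $q$ components and our alphabets are exponentially large. For unshortened cycle ensembles, Theorem 3 shows that $q\ge2^{c/\Delta}$ is unavoidable.

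Several questions remain. These include the exact growth of $\log q$ with $1/\Delta$, the best rate attainable when $1/h$ is not an integer, and whether Theorem 2 survives optimised labels or a bound on the mean column weight alone.

\*\*\*
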